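# On the Robinson–Schensted shape of butterfly permutations and iterated wreath products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonsimple butterfly permutation is an element of an iterated wreath product of cyclic groups, and the length of its longest increasing subsequence is the first row of its Robinson–Schensted diagram $\lambda$. We determine the bulk of this diagram. More generally, fix any nontrivial group $G\subset S_m$ and take a uniform element of the $n$-fold wreath product $G\wr\cdots\wr G\subset S_N$, where $N=m^n$. We prove that almost surely, uniformly in $1\le i\le N$,
$$i\lambda_i=\frac{N}{\sqrt{2\pi vn}}\left(e^{-(\ln i-\kappa n)^2/(2vn)}+o(1)\right),$$
where $\kappa$ and $v$ are computed from the graph entropy problems of the elements of $G$. So the limit shape is a hyperbola. For uniform nonsimple binary butterfly permutations, the side of the Durfee square is asymptotic to $(2/(\pi\ln 2))^{1/4}\sqrt N/(\ln N)^{1/4}$. We also show that among transitive groups $G$, the cyclic shifts are the unique minimizer of $\kappa$, so that butterfly permutations have the longest typical rows.

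## 1 Introduction

Butterfly permutations record the row exchanges made by Gaussian elimination with partial pivoting (GEPP) on a butterfly matrix. Peca-Medlin and Zhong [17] (see also [12]) showed that a nonsimple scalar butterfly matrix with independent uniform angles produces a uniform element of a 2-Sylow subgroup $B_n^{(2)}\subset S_{2^n}$. They also introduced $m$-nary versions $B_n^{(m)}\subset S_{m^n}$, and proved power-law bounds on the expected length of the longest increasing subsequence (LIS). The order and the cycles of these permutations are studied in [1, 17, 18].

The LIS is only the first row of a Young diagram. For *simple* binary butterfly permutations, it is observed in [17] that this diagram is a rectangle whose random corner lies on the curve $xy=N$. We ask what the diagram looks like in the nonsimple case. It turns out that a single sample traces out a whole hyperbola, with $xy$ of order $N/\sqrt{\ln N}$ and a deterministic constant.

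The other block-structured Sylow subgroups discussed in [17] suggest asking the same question for every iterated wreath product. Butterfly permutations are separable, that is, built from direct and skew sums, so their diagrams are assembled by adding rows and adding columns. This description is lost once $G$ contains a nonseparable permutation, and our proof does not use it.

### 1.1 Overview of results

In Section 2 we define random permutations built from independent patterns $\tau\in S_m$ with a common law $\rho$. We attach to $\rho$ a random variable $\xi$ with mean $\kappa$ and variance $v$. We call $\rho$ *admissible* if the graph entropy of $\tau$ is nonconstant or $\xi$ is nonlattice. The uniform law on every nontrivial subgroup is admissible.

In Section 3 we prove the formula in the abstract for every admissible $\rho$ (Theorem 1), and deduce the limit shape and the size of the Durfee square (Corollaries 1 and 2). Admissibility cannot simply be dropped (Section 3.1).

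The proof compares the logarithmic height of a random cell with a random walk with steps $\xi$. The difficult case is when this walk lives on a lattice, as it does for the binary permutations coming from GEPP. The comparison then leaves room for a staircase in place of the hyperbola. We remove the staircase using corrections of size $n^{-1/2}$ to the steps, which an entropy bound shows to be asymptotically optimal.

In Section 4 we show that the butterfly group uniquely minimizes $\kappa$ among transitive groups (Theorem 2). This is a counterpart, for typical rows, of a conjecture made in [17] for the first row. We do not settle that conjecture, and our results do not determine the growth of the LIS.

### 1.2 Notation and preliminaries

Throughout, $m\ge2$ is fixed and $N=m^n$. Constants $C$ may depend on $\rho$ and change from line to line. The notation $\tilde O$ hides powers of $\ln n$. Products of vectors are coordinatewise, and $a\cdot b$ is the inner product. Subsequences are identified with their sets of positions.

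We write $X\preceq Y$ for stochastic domination. In that case there is a coupling with $X\le Y$, so the Wasserstein-1 distance between the laws is $\mathbb EY-\mathbb EX$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the Robinson–Schensted shape of $\sigma$, drawn as
$$\Lambda(\sigma)=\{(x,y)\in(0,\infty)^2: x\le\lambda_{\lceil y\rceil}\}.$$
Let $L_\sigma(y)$ be the area of $\Lambda(\sigma)$ below height $y$, and $D_\sigma(x)$ the area to the left of $x$. Both are linear between consecutive integers. Greene's theorem [11] states that for integers $j$, the largest union of $j$ increasing subsequences has size $L_\sigma(j)$, and the largest union of $j$ decreasing subsequences has size $D_\sigma(j)$.

We also use Moreau's theorem [16]. If $\mathcal K$ is a closed convex cone in a Euclidean space and $\mathcal K^\circ=\{\beta:\alpha\cdot\beta\le0\text{ for all }\alpha\in\mathcal K\}$, then every vector is the sum of its projections onto $\mathcal K$ and $\mathcal K^\circ$, and these projections are orthogonal.

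## 2 Random permutations using iterated wreath products

### 2.1 Butterfly permutations and general patterns

For $\tau\in S_m$ and permutations $\sigma^{(1)},\dots,\sigma^{(m)}$ of equal length, let
$$\tau[\sigma^{(1)},\dots,\sigma^{(m)}]=(\tau\otimes1)(\sigma^{(1)}\oplus\cdots\oplus\sigma^{(m)})$$
be the result of replacing the $i$th entry of $\tau$ by a block ordered like $\sigma^{(i)}$. Given a law $\rho$ on $S_m$, set $\sigma_0=1$ and
$$\sigma_{n+1}=\tau[\sigma_n^{(1)},\dots,\sigma_n^{(m)}],$$
where $\tau\sim\rho$ and the copies $\sigma_n^{(i)}\sim\sigma_n$ are all independent. Equivalently, each vertex $w$ of depth less than $n$ in the $m$-nary tree carries an independent pattern $\tau_w\sim\rho$.

If $\rho=\operatorname{Unif}(G)$, then $\sigma_n$ is uniform on $G\wr\cdots\wr G$. The group $C_m=\langle(1\ 2\ \cdots\ m)\rangle$ of cyclic shifts gives $B_n^{(m)}$, and $G=S_m$ gives the full automorphism group of the tree. Nonuniform laws on $S_2$ give the biased butterfly permutations of [18].

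### 2.2 Weights of a pattern

Let $P=P(\tau)$ be the set of $a\in[0,\infty)^m$ whose sum over each decreasing subsequence of $\tau$ is at most 1. Define $Q=Q(\tau)$ in the same way using increasing subsequences. Let $a^*=a^*(\tau)$ be the unique maximizer of $\sum_i\ln a_i$ on $P$, and set
$$b_i^*=\frac1{ma_i^*},\qquad H(\tau)=-\frac1m\sum_{i=1}^m\ln a_i^*.$$
The number $H(\tau)$ is Körner's entropy [13] of the inversion graph of $\tau$.

The next lemma is known. Its first two parts describe Stanley's chain polytope [20], and the third is a case of the entropy splitting of Csiszár, Körner, Lovász, Marton and Simonyi [9].

**Lemma 1.** *The following hold, as do their versions with increasing and decreasing exchanged.*

1. *For $a\in P$ there are half-open intervals $J_i\subset[0,1)$ of lengths $a_i$ such that $\{i:t\in J_i\}$ is increasing for every $t$.*
2. *$Q=\{b\ge0:a\cdot b\le1\text{ for all }a\in P\}$.*
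3. *The vector $b^*$ is the unique maximizer of $\sum_i\ln b_i$ on $Q$, and $(a^*,b^*)$ is the only pair in $P\times Q$ with $a_ib_i=1/m$ for all $i$.*

*Proof.* Let $e_i$ be the largest $a$-weight of a decreasing subsequence ending at $i$, and put $J_i=[e_i-a_i,e_i)$. If $i<j$ and $\tau(i)>\tau(j)$, then $e_j-a_j\ge e_i$. This proves part 1.

So every $a\in P$ is an average of indicators of increasing subsequences. These indicators belong to $P$, and part 2 follows.

Optimality of $a^*$ gives $\sum_i(a_i-a_i^*)/a_i^*\le0$ on $P$, which says $b^*\in Q$. If $(a,b)$ is any pair as in part 3 and $b'\in Q$, then
$$\sum_i\ln(b_i'/b_i)\le\sum_i(b_i'/b_i-1)=m(a\cdot b'-1)\le0.$$
Thus $b$ is the maximizer on $Q$, which is unique by strict concavity. Likewise $a=a^*$. ∎

For $\tau\sim\rho$ and an independent uniform $I\in\{1,\dots,m\}$, define
$$\xi=-\ln a_I^*(\tau)\in[0,\ln m],\qquad\kappa=\mathbb E\xi,\qquad v=\operatorname{Var}\xi.$$
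We call $\xi$ *lattice* if it is supported on an arithmetic progression.

**Definition.** The law $\rho$ is *admissible* if $H(\tau)$ is not almost surely constant or $\xi$ is not lattice.

Either condition gives $v>0$, and hence $0<\kappa<\ln m$. Since $H$ vanishes only at the identity, $\operatorname{Unif}(G)$ is admissible for every nontrivial group $G$.

Part 3 of Lemma 1 makes the weights easy to certify. For a cyclic shift, $a_i^*$ is $1/m$ times the length of the increasing run containing $i$. For the nonseparable pattern $31524$, which is the cycle $(1\ 3\ 5\ 4\ 2)$ considered in [17], we have $a^*=\frac15(2,3,2,3,3)$. Some values follow.

| $G$ | $C_2$ | $C_3$ | $S_3$ | $C_5$ | $\langle(1\ 3\ 5\ 4\ 2)\rangle$ |
|---|---|---|---|---|---|
| $\kappa$ | 0.3466 | 0.4243 | 0.5493 | 0.4694 | 0.6912 |
| $v$ | 0.1201 | 0.1612 | 0.1768 | 0.1998 | 0.1951 |

We will need to perturb the weights. Let $\mathbb R_0^m$ be the space of vectors with sum zero.

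**Lemma 2.** *There is $\delta_0>0$ such that, for each $\tau$, every $\Delta\in\mathbb R_0^m$ has an orthogonal decomposition $\Delta=\alpha(\Delta)+\beta(\Delta)$ in $\mathbb R^m_0$, with $\alpha$ and $\beta$ 1-Lipschitz, and*
$$a^*(1+s\alpha(\Delta))\in P,\qquad b^*(1+s\beta(\Delta))\in Q\qquad\text{for }s\ge0,\ s|\Delta|\le\delta_0.$$
*If $\tau$ is not the identity, there is a nonzero $\eta\in\mathbb R_0^m$ such that $\alpha(\Delta)\ne0$ whenever $\eta\cdot\Delta\ne0$. The same holds for $\beta$ if $\tau$ is not the decreasing permutation.*

*Proof.* Let $\mathcal K$ and $\mathcal K'$ be the cones generated by the polytopes
$$\{\alpha\in\mathbb R_0^m:a^*(1+\alpha)\in P\},\qquad\{\beta\in\mathbb R_0^m:b^*(1+\beta)\in Q\}.$$
The first polytope parametrizes the face $\{a\cdot b^*=1\}$ of $P$. For $\alpha,\beta\in\mathbb R_0^m$,
$$a^*(1+\alpha)\cdot b^*(1+\beta)=1+\alpha\cdot\beta/m.$$
Hence $\mathcal K'\subset\mathcal K^\circ$, with the polar taken in $\mathbb R_0^m$.

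Conversely, let $\beta\in\mathcal K^\circ$. Then $a\cdot b^*(1+s\beta)\le1$ holds for the vertices $a$ on this face. For small $s>0$ it also holds at the other vertices of $P$, and $b^*(1+s\beta)$ is positive. So $\mathcal K'=\mathcal K^\circ$. Moreau's theorem now gives the decomposition. The constant $\delta_0$ exists because a polytope containing 0 agrees near 0 with the cone it generates.

If $\tau$ is not the identity, then $a^*$ is positive and is not the all-ones vector. By Lemma 1 it is not a vertex of $P$. So $a^*(1\pm\eta)\in P$ for some $\eta\ne0$, and $a\cdot b^*\le1$ forces $\eta\in\mathbb R_0^m$. Since $\pm\eta\in\mathcal K$, we get $\eta\cdot\beta(\Delta)=0$, that is, $\eta\cdot\alpha(\Delta)=\eta\cdot\Delta$. The claim for $\beta$ is symmetric. ∎

## 3 Robinson–Schensted shape

For uniform permutations, the diagram scaled by $\sqrt N$ converges to the bounded region found by Logan and Shepp [15] and Vershik and Kerov [22]. Sjöstrand [19] obtained limit shapes at this scale for locally uniform permutations, and Dubach [10] treated rows and columns of linear size for samples from permutons.

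For models closer to ours, the asymptotic results we know concern the first row. These include single wreath products [7] and Brownian separable permutons [2, 5]. Combinatorial properties of shapes of separable permutations appear in [8].

The closest precedent for the role of $H$ is due to Cardinal, Fiorini, Joret, Jungers and Munro [6]. They showed that the entropy of the class sizes in a greedy coloring of a perfect graph approximates its graph entropy up to a logarithmic term. This suggests the center $\kappa n$ below, but does not determine individual rows.

### 3.1 Simple butterfly permutations and Kronecker powers

By Greene's theorem, a direct sum adds row lengths, and a skew sum merges the two lists of rows. A uniform simple binary butterfly permutation uses one random pattern for each entire level of the tree. Its diagram is a rectangle of width $2^{\operatorname{Binom}(n,1/2)}$ [17], so it has no deterministic shape.

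Next let $\rho$ be the point mass at $231$, so that $\sigma_n$ is a Kronecker power. Each level replaces a row of length $j$ by rows of lengths $2j$ and $j$. All row lengths are then powers of 2, and no rescaling of the axes produces a hyperbola in the limit. Here $v>0$, but $H$ is constant and $\xi\in\{\ln\frac32,\ln3\}$ is lattice.

### 3.2 Nonsimple butterfly permutations and admissible laws

Almost sure statements below hold for any coupling of the $\sigma_n$.

**Theorem 1.** *Let $\rho$ be admissible, and let $\lambda$ be the shape of $\sigma_n$. Then almost surely*
$$\max_{1\le i\le N}\left|\frac{\sqrt{2\pi vn}}{N}\,i\lambda_i-\exp\left(-\frac{(\ln i-\kappa n)^2}{2vn}\right)\right|\longrightarrow0.$$
*The same holds for the column lengths, with $\kappa$ replaced by $\tilde\kappa=\ln m-\kappa$.*

Reversing every pattern reverses $\sigma_n$, transposes its diagram, and exchanges $a^*$ with $b^*$. So it suffices to treat rows. The first corollary is immediate from the theorem.

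**Corollary 1.** *Let $\rho$ be admissible. Suppose $(\ln y_n-\kappa n)/\sqrt{vn}\to z\in\mathbb R$, and define $x_n$ by $x_ny_n=Ne^{-z^2/2}/\sqrt{2\pi vn}$. Then almost surely $\lambda_{\lceil yy_n\rceil}/x_n\to1/y$, locally uniformly in $y>0$.*

**Corollary 2.** *If $\rho$ is admissible and invariant under reversal, then almost surely*
$$\max\{i:\lambda_i\ge i\}=(1+o(1))\frac{\sqrt N}{(2\pi vn)^{1/4}}.$$
*For $\sigma_n\sim\operatorname{Unif}(B_n^{(2)})$, this is $(c+o(1))\sqrt N/(\ln N)^{1/4}$ with $c=(2/(\pi\ln2))^{1/4}\approx0.979$.*

*Proof.* Invariance gives $\kappa=\tilde\kappa=\frac12\ln m$. Apply Corollary 1 with $x_n=y_n$ and $z=0$. In the binary case $v=\frac14\ln^22$. ∎

The rest of this section proves Theorem 1. We assume throughout that $\rho$ is admissible.

#### 3.2.1 Comparison with a random walk

**Lemma 3.** *If $\sigma=\tau[\sigma^{(1)},\dots,\sigma^{(m)}]$, $a\in P(\tau)$ and $b\in Q(\tau)$, then for all real $x,y>0$,*
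$$L_\sigma(y)\ge\sum_iL_{\sigma^{(i)}}(a_iy),\qquad D_\sigma(x)\ge\sum_iD_{\sigma^{(i)}}(b_ix).$$

*Proof.* Take the intervals of Lemma 1, and let $U$ be uniform on $[0,1)$. Suppose $(U+\mathbb Z)/y$ has $K$ points in $[0,1)$ and $K_i$ points in $J_i$. Choose $K_i$ increasing subsequences covering $L_{\sigma^{(i)}}(K_i)$ entries of block $i$, and assign one to each point in $J_i$.

The subsequences assigned to a given point concatenate to an increasing subsequence of $\sigma$. Hence $L_\sigma(K)\ge\sum_iL_{\sigma^{(i)}}(K_i)$. Each of $K$ and $K_i$ is supported on two consecutive integers, and their means are $y$ and $a_iy$. Taking expectations gives the first inequality. The second is symmetric. ∎

Given $\sigma_n$, let $(X,Y)$ be a uniform point of $\Lambda(\sigma_n)$, and set
$$T_n=\ln Y-\kappa n,\qquad\tilde T_n=\ln X-\tilde\kappa n,\qquad Z_n=T_n/\sqrt{vn}.$$
Expectations average over both the permutation and the point. The conditional distribution functions of $T_n$ and $\tilde T_n$ given $\sigma_n$ are
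$$F_n(t)=L_{\sigma_n}(e^{t+\kappa n})/N,\qquad\tilde F_n(t)=D_{\sigma_n}(e^{t+\tilde\kappa n})/N.$$
The density of $F_n$ is $p_n(t)=y\lambda_{\lceil y\rceil}/N$ at $y=e^{t+\kappa n}$. In particular, $e^{-t}p_n(t)$ is nonincreasing. Let $\gamma_n$ be the centered Gaussian density of variance $vn$. Our goal is to show $p_n=\gamma_n+o(n^{-1/2})$ uniformly on $|t|\le n\ln m$.

Choose a vector in $P(\tau_w)$ at each vertex of depth less than $k$. For a vertex $w$ of depth $k$, let $V(w)$ be the sum of $-\ln a_i-\kappa$ along the path to $w$. Here $a$ is the vector chosen at the current vertex and $i$ is the child taken. Iterating Lemma 3 gives
$$F_{n+k}(t)\ge m^{-k}\sum_{|w|=k}F_n^{(w)}(t-V(w)),\tag{1}$$
where the $F_n^{(w)}$ are independent copies of $F_n$, independent of the top $k$ levels. The chosen vectors may depend on $t$ and on those levels.

Write $W(w)$ for $V(w)$ when we choose $a^*$ everywhere. For uniform $w$, this is a sum $W_k$ of $k$ independent copies of $\xi-\kappa$. Choosing $b^*$ everywhere gives (1) for $\tilde F$, with $-W(w)$ in place of $V(w)$. Thus, with independent summands,
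$$T_{n+k}\preceq T_n+W_k,\qquad\tilde T_{n+k}\preceq\tilde T_n-W_k.\tag{2}$$
In particular, $\mu_n=-\mathbb ET_n$ and $\tilde\mu_n=-\mathbb E\tilde T_n$ are nondecreasing.

**Lemma 4.** *For $n\ge2$, we have $\mathbb EZ_n^2\le C$, and the Kolmogorov distance from $Z_n$ to a standard normal is $O(n^{-1/4})$. Moreover,*
$$\mu_n+\tilde\mu_n=1-\mathbb E\int p_n\ln p_n\le\tfrac12\ln n+C.\tag{3}$$

*Proof.* Let $E=-T_n-\tilde T_n=\ln(N/(XY))\ge0$. The diagram lies in $(0,N]^2$, so computing the area under a hyperbola gives
$$\mathbb P(E>s)\le(1+\ln N+s)e^{-s}.$$
Hence $\|E\|_2\le C\ln n$.

Since $T_0,\tilde T_0\le0$, (2) gives $T_n\preceq W_n\preceq T_n+E$. The quantile coupling respects this order and minimizes $L^2$ distance. Under it, $\|T_n-W_n\|_2\le\|E\|_2$. The first two claims follow from Chebyshev's inequality and the Berry–Esseen theorem.

Given $\sigma_n$ and $Y$, the variable $X$ is uniform on its row. Therefore $\mathbb EE=1-\mathbb E\ln p_n(T_n)$, which is the equality in (3). Finally, $-\int p_n\ln p_n\le-\int p_n\ln\gamma_n$, and the right side has mean at most $\frac12\ln n+C$. ∎

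#### 3.2.2 Corrected weights

We now improve (2) until (3) is sharp up to a constant. The use of the Gaussian entropy bound is in the spirit of entropic proofs of the central limit theorem [4].

Fix $k$ and condition on the top $k$ levels. The conditional mean of $W=W_k$ is
$$M_k=\sum_{|w|<k}m^{-|w|}(H(\tau_w)-\kappa).$$
This series converges, with $\|M_k-M_\infty\|_2\le Cm^{-k/2}$.

Reveal the uniform path one step at a time. At a vertex $w$ of depth $j-1$, the increment of the Doob martingale of $W$ is a uniform coordinate of a vector $\Delta^w\in\mathbb R_0^m$. This vector is obtained by subtracting the coordinate average from
$$\big(-\ln a_i^*(\tau_w)+M_{k-j}^{(i)}\big)_{i\le m},\tag{4}$$
where the $M^{(i)}_{k-j}$ come from the child subtrees. They are independent copies of $M_{k-j}$, independent of $\tau_w$. Note that $|\Delta^w|\le Ck$.

For each sign, let $A^\pm$ be the sum along the path of the selected coordinates of $\pm\alpha(\pm\Delta^w)$. Let $[A]^\pm$ be the sum of their squares. For $s$ of sign $\pm$ with $|s|k$ small, Lemma 2 allows us to use the weights $a^*(1+|s|\alpha(\pm\Delta^w))$ in (1). They give
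$$V=V_s=W-sA^\pm+\tfrac12s^2[A]^\pm+O(|s|^3k^4).\tag{5}$$
The map $s\mapsto V_s$ is $Ck^2$-Lipschitz, including across $s=0$.

**Lemma 5.** *There are constants $\theta^\pm\in[0,1]$ such that $\mathbb EA^\pm=0$ and*
$$\mathbb E(A^\pm)^2=\mathbb E[A]^\pm=\mathbb E(WA^\pm)=kv\theta^\pm+O(1).$$
*The corresponding constants for columns are $1-\theta^\mp$. If $H(\tau)$ is nonconstant, then $0<\theta^\pm<1$.*

*Proof.* Given the patterns, the summands of $A^\pm$ are martingale differences. Also $\alpha(\Delta)\cdot\Delta=|\alpha(\Delta)|^2$. So $A^\pm$ is centered and the three displayed expectations agree.

Let $\Delta$ be the centered vector (4) formed with copies of $M_\infty$, and put
$$\theta^\pm=\frac{\mathbb E|\alpha(\pm\Delta)|^2}{mv}.$$
Since $\alpha$ is Lipschitz, step $j$ contributes $v\theta^\pm+O(m^{-(k-j)/2})$ to $\mathbb E[A]^\pm$. Summing gives the formula.

The same reasoning applied to $\mathbb E(W-M_k)^2=kv-\mathbb EM_k^2$ gives $\mathbb E|\Delta|^2=mv$. For columns, $\alpha$ is replaced by $\beta$ and $\Delta$ by $-\Delta$. Orthogonality then gives the constants $1-\theta^\mp$.

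If $H(\tau)$ is nonconstant, then $\operatorname{Var}M_\infty>0$. For nonzero $\eta\in\mathbb R_0^m$ we have $\operatorname{Var}(\eta\cdot\Delta\mid\tau)=|\eta|^2\operatorname{Var}M_\infty>0$. Since $\rho$ is not a point mass, Lemma 2 shows that each of $\alpha(\pm\Delta)$ and $\beta(\pm\Delta)$ is nonzero with positive probability. ∎

From now on, set
$$k=k(n)=\lceil\ln^2n\rceil,\qquad\varepsilon=(vn)^{-1/2}.$$
Let $\mathcal N$ be the orbit of a large integer under $n\mapsto n+k(n)$. Comparison with $\sum1/(n\ln^2n)$ shows that $\sum_{n\in\mathcal N}1/n<\infty$.

In the lattice case, write $\xi-\kappa\in d+\ell\mathbb Z$ with $\ell$ maximal, and define the *phase* $\Theta_n=T_n-dn\bmod\ell$. We use functions
$$\zeta(z,\vartheta)=\max(-\ln n,\min(z,\ln n))+\varphi(z,\vartheta),$$
where $\varphi$ is smooth and compactly supported in $(\mathbb R\setminus\{0\})\times(\mathbb R/\ell\mathbb Z)$, with $|\varphi|\le|z|/2$. Thus $\zeta$ has the sign of $z$. In the nonlattice case, take $\varphi=0$ and ignore the phase. Error terms below are uniform for $\varphi$ bounded in $C^2$.

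At the point $t$ in (1), use the parameter
$$s(t)=\varepsilon\,\zeta(\varepsilon t,\,t-d(n+k)).$$
For large $n$, the map $t\mapsto V_{s(t)}$ is bounded and has Lipschitz constant $\tilde O(\varepsilon)<1$. So $t\mapsto t-V_{s(t)}$ is an increasing bijection. Taking expectations in (1) gives
$$T_{n+k}\preceq T',\qquad\text{where }T'\text{ solves }T'=T_n+V_{s(T')}.\tag{6}$$
Here $T_n$ is independent of the top levels and of the path.

**Lemma 6.** *Let $R=T'-T_n-W$ and $\theta=\theta^{\operatorname{sign}Z_n}$. Then $R=\tilde O(\varepsilon)$. With $\zeta$ and its derivatives evaluated at $(Z_n,\Theta_n)$, and up to errors of $L^1$ norm $O(1/n)$,*
$$\begin{aligned}
\mathbb E(R\mid T_n)&=\tfrac kn\,\theta\,(\tfrac12\zeta^2+\zeta\zeta_\vartheta-\zeta_z),\\
\mathbb E(R^2\mid T_n)&=\tfrac kn\,\theta\zeta^2,\\
\mathbb E(\varepsilon WR\mid T_n)&=-\tfrac kn\,\theta\zeta.
\end{aligned}$$

*Proof.* The bound on $R$ follows from (5). In the lattice case $W\in dk+\ell\mathbb Z$, so in both cases
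$$s(T')=\varepsilon\,\zeta(Z_n+\varepsilon W+\varepsilon R,\ \Theta_n+R).$$
Write $A=A^{\operatorname{sign}Z_n}$. The Lipschitz bounds give $s(T')=\varepsilon\zeta+\tilde O(\varepsilon^2)$, and hence
$$R=-\varepsilon\zeta A+\tilde O(\varepsilon^2).\tag{7}$$
Together with Lemma 5 and $\mathbb E\zeta^2\le C$, this gives the last two formulas.

Suppose $Z_n$ is at distance more than $n^{-1/4}$ from $\{0,\pm\ln n\}$. Then $\zeta$ is smooth and of constant sign in the relevant neighborhood, and
$$s(T')=\varepsilon\zeta+\varepsilon^2W\zeta_z+\varepsilon R\zeta_\vartheta+\tilde O(\varepsilon^3).$$
Substituting this and (7) into (5) gives
$$R=-\varepsilon\zeta A+\varepsilon^2\left(\tfrac12\zeta^2[A]+\zeta\zeta_\vartheta A^2-\zeta_zWA\right)+\tilde O(\varepsilon^3).$$
Lemma 5 yields the first formula on this event. The complement depends only on $T_n$ and has probability $O(n^{-1/4})$ by Lemma 4. By (7), it contributes an error $\tilde O(n^{-5/4})$. ∎

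Let $r_n(\varphi)=\mathbb ET'-\mathbb ET_{n+k}\ge0$ be the slack in (6), and put $r_n=r_n(0)$. By Lemma 6,
$$r_n(\varphi)=\mu_{n+k}-\mu_n+\frac kn\,\mathbb E\left[\theta\left(\tfrac12\zeta^2+\zeta\zeta_\vartheta-\zeta_z\right)\right]+O(1/n).\tag{8}$$

**Proposition 1.** *Let $\bar\theta=(\theta^++\theta^-)/2$. Then $\sum_{n\in\mathcal N}r_n<\infty$, and both*
$$\mu_n-\tfrac12\bar\theta\ln n\qquad\text{and}\qquad\tilde\mu_n-\tfrac12(1-\bar\theta)\ln n$$
*have finite limits.*

*Proof.* For $\varphi=0$, the integrand in (8) is a function of $Z_n$ with total variation $O(\ln^2n)$. By Lemma 4, its mean is $-\bar\theta/2+\tilde O(n^{-1/4})$. Therefore
$$\mu_{n+k}-\mu_n=\frac{\bar\theta}2\ln\frac{n+k}n+r_n+O(1/n).$$
The same formula holds for $\tilde\mu$, with $1-\bar\theta$ and a slack $\tilde r_n\ge0$.

Add the two formulas and sum over $\mathcal N$. The errors are summable, and the logarithms add up to $\frac12\ln n+O(1)$. So (3) forces $\sum_{\mathcal N}(r_n+\tilde r_n)<\infty$. This gives the limits along $\mathcal N$, and monotonicity of $\mu_n$ and $\tilde\mu_n$ extends them to all $n$. ∎

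#### 3.2.3 The lattice case

Since the slacks are summable, the corrected weights asymptotically describe the true evolution, and no perturbation of them does better. Each fact gives an equation for the phase. We extract these equations by a two-scale limit, as in homogenization [3].

**Proposition 2.** *If $\xi$ is lattice, then along $\mathcal N$ the pair $(Z_n,\Theta_n)$ converges in law to a standard normal and an independent uniform point of $\mathbb R/\ell\mathbb Z$.*

*Proof.* By admissibility and Lemma 5, $0<\theta^\pm<1$. Let $n_*\to\infty$ in $\mathcal N$, and let $\Pi$ be a vague subsequential limit of the measures
$$\sum_{n\in\mathcal N}\frac{k(n)}n\,\delta_{\ln(n/n_*)}\otimes\operatorname{Law}(Z_n,\Theta_n),$$
in coordinates $(u,z,\vartheta)$. By Lemma 4, the $(u,z)$-marginal of $\Pi$ is Lebesgue measure times the standard normal law. Fix one of the regions $\{\pm z>0\}$ and write $\theta=\theta^\pm$. Let $f$ be smooth, real and compactly supported in this region.

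*First equation.* At step $n$, apply (8) with $\varphi=\delta f(\ln(n/n_*),\cdot,\cdot)$ for small $|\delta|$, and subtract the case $\varphi=0$. This gives
$$0\le r_n+\frac kn\left(\theta\delta\,\mathbb E[zf+zf_\vartheta-f_z]+O(\delta^2)\right)+O(1/n).$$
Sum over those $n\in\mathcal N$ for which $\ln(n/n_*)$ lies in a fixed bounded interval covering the support. The sums of $r_n$ and $1/n$ tend to zero. Since $\theta>0$ and $\delta$ may have either sign,
$$\int(zf+zf_\vartheta-f_z)\,d\Pi=0.\tag{9}$$

*Second equation.* Now take $\varphi=0$, and let $f_n=f(\ln(n/n_*),Z_n,\Theta_n)$. The variable $f_{n+k}$ is a $C$-Lipschitz function of $T_{n+k}$. By (6), replacing $T_{n+k}$ with $T'$ changes its mean by $O(r_n)$. After this replacement, the increments of $u$, $z$ and $\vartheta$ for bounded $Z_n$ are
$$\frac kn+\tilde O(\varepsilon^4),\qquad\varepsilon W-\frac{k}{2n}Z_n+\varepsilon R+\tilde O(\varepsilon^3),\qquad R.$$
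Taylor's formula and Lemma 6 give
$$\mathbb Ef_{n+k}-\mathbb Ef_n=\frac kn\,\mathbb E(\mathcal Lf)_n+O(r_n+1/n),\tag{10}$$
where
$$\mathcal Lf=f_u+\tfrac12f_{zz}-\tfrac12zf_z+\theta\left[(\tfrac12z^2-1)f_\vartheta+\tfrac12z^2f_{\vartheta\vartheta}-zf_{z\vartheta}\right].$$
The sum of (10) telescopes, so
$$\int\mathcal Lf\,d\Pi=0.\tag{11}$$

*Fourier modes.* Fix a nonzero $\omega\in(2\pi/\ell)\mathbb Z$ and put $q=1+\mathrm i\omega$. Let $\Psi$ be the $(u,z)$-marginal of $e^{\mathrm i\omega\vartheta}\Pi$. As distributions on the chosen half-plane, (9) and (11) give $\Psi_z=-qz\Psi$ and
$$\Psi_u=\tfrac12\Psi_{zz}+(\tfrac12+\mathrm i\omega\theta)(z\Psi)_z+\mathrm i\omega\theta\,(\tfrac12qz^2-1)\Psi.$$
Substituting the first equation into the second gives
$$\Psi_u=\frac{\mathrm i\omega}2\left((1-\theta)qz^2-1\right)\Psi.$$
By the first equation, $e^{qz^2/2}\Psi$ does not depend on $z$. Multiply the last display by $e^{qz^2/2}$ and differentiate in $z$. We obtain $\mathrm i\omega(1-\theta)qz\,\Psi=0$. Since $\theta<1$, it follows that $\Psi=0$.

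So every limit $\Pi$ is the product of Lebesgue measure, the normal law and the uniform law. It remains to remove the averaging over $u$. Formula (10) also holds for smooth $f(z,\vartheta)$ compactly supported in $\{\pm z>0\}$. It shows that $\mathbb Ef(Z_n,\Theta_n)$ varies by $O(\delta)+o(1)$ over $n\in\mathcal N\cap[n_*,e^\delta n_*]$. Letting $\delta\to0$ completes the proof. ∎

#### 3.2.4 Convergence in total variation

**Proposition 3.** *We have $\mathbb E\|p_n-\gamma_n\|_1\to0$.*

*Proof.* Let $g$ be a Schwartz probability density whose Fourier transform has compact support, as in Stone's smoothing method [21]. We first show
$$\|(\mathbb Ep_n)*g-\gamma_n\|_1\to0.\tag{12}$$

Fix $\delta\in(0,\frac12)$. Let $j$ be the largest element of $\mathcal N$ below $(1-\delta)n$, and let $\nu$ be the law of $T_j+W_{n-j}$, with independent summands. By (2) and Proposition 1, the Wasserstein-1 distance from $\nu$ to the law of $T_n$ is $\mu_n-\mu_j\le C\delta+o(1)$. Hence
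$$\|(\mathbb Ep_n)*g-\nu*g\|_1\le\|g'\|_1(C\delta+o(1)).$$

Put $\Omega=(2\pi/\ell)\mathbb Z$ in the lattice case and $\Omega=\{0\}$ otherwise. On the support of $\hat g$, for some $c>0$,
$$|\mathbb Ee^{\mathrm i\omega W_{n-j}}|\le\exp\left(-c(n-j)\operatorname{dist}(\omega,\Omega)^2\right).$$
Write $\omega=\omega_0+\varepsilon h$ with $\omega_0\in\Omega$. For fixed $h$, the characteristic function of $\nu$ tends to $e^{-h^2/2}$ if $\omega_0=0$, by Lemma 4 and the central limit theorem. If $\omega_0\ne0$, it tends to zero by Proposition 2.

Fourier inversion and dominated convergence now give $\nu*g=\gamma_n+o(n^{-1/2})$ uniformly. By Scheffé's lemma, $\|\nu*g-\gamma_n\|_1\to0$. Letting $\delta\to0$ proves (12).

Next we remove the expectation. Put
$$F^\circ(t)=m^{-k}\sum_{|w|=k}F_{n-k}^{(w)}(t-W(w)).$$
By (1), $F_n\ge F^\circ$, so $\mathbb E\|F_n-F^\circ\|_1=\mu_n-\mu_{n-k}\to0$.

Let $F^\bullet$ be the conditional mean of $F^\circ$ given the top $k$ levels. Independence gives $\mathbb E|F^\circ(t)-F^\bullet(t)|\le m^{-k/2}$. Both functions equal 1 for $t\ge Cn$, and both are at most $e^{t+Cn}$. Since $nm^{-k/2}\to0$, we get $\mathbb E\|F^\circ-F^\bullet\|_1\to0$.

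The density of $F^\bullet$ is a mixture of translates of $\mathbb Ep_{n-k}$ by $O(k)=o(\sqrt n)$. By (12), its convolution with $g$ is within $o(1)$ of $\gamma_n$ in $L^1$. As $p_n*g=F_n*g'$, it follows that $\mathbb E\|p_n*g-\gamma_n\|_1\to0$.

Finally, $p_n(t-s)\ge e^{-s}p_n(t)$ for $s\ge0$. Thus $\|p_n-p_n(\cdot-s)\|_1\le2|s|$ for all $s$, and
$$\|p_n-p_n*g\|_1\le2\int|s|g(s)\,ds.$$
Rescaling $g$ makes this arbitrarily small. ∎

#### 3.2.5 Uniform convergence

For $0<c\le1$, define
$$\Gamma_n(t,c)=1+c-F_n(t)-\tilde F_n(\ln c-t).$$
Let $y=e^{t+\kappa n}$ and $x=cN/y$. Then $N\Gamma_n(t,c)$ is the area of the diagram inside $(x,\infty)\times(y,\infty)$, plus the area of $(0,x]\times(0,y]$ outside the diagram. So $0\le\Gamma_n\le2$, and
$$\Gamma_n(t,c)=\int_0^\infty(p_n(t+s)-ce^s)_+\,ds+\int_0^\infty(ce^{-s}-p_n(t-s))_+\,ds.\tag{13}$$
Inscribing a rectangle in either region gives, for $s>0$,
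$$\Gamma_n(t,c)\ge(1-e^{-s})\max\{p_n(t+s)-ce^s,\ c-e^sp_n(t-s)\}.\tag{14}$$

Adding (1) for the weights $a^*$ to its column version for $b^*$ gives, for every $j\le n$,
$$\Gamma_n(t,c)\le m^{-(n-j)}\sum_{|w|=n-j}\Gamma_j^{(w)}(t-W(w),c).\tag{15}$$
The same $c$ appears on both sides because $a_i^*b_i^*=1/m$. This family of inequalities plays a role like that of Kruzhkov's entropy inequalities [14], with hyperbolas as the constant states. We will also use the following consequence of the Berry–Esseen theorem:
$$\sup_t\mathbb P(t\le W_r\le t+s)\le C(1+s)/\sqrt r.\tag{16}$$

**Lemma 7.** *We have $\sup_t\mathbb Ep_n(t)^2\le C/n$.*

*Proof.* Take $n$ large, $c=n^{-1/2}$ and $j=\lfloor n/2\rfloor$. By (3) and Proposition 1, $\mathbb E\int p_j\ln(p_j/c)=O(1)$. Apply the inequality $h\ln_+(1/h)\le h|z|+e^{-|z|}$ with $h=p_j(t)/c$ and $z=ct$. Together with Lemma 4, this gives
$$\mathbb E\int p_j\ln_+(p_j/c)\le C.$$

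By (15), $\mathbb E\Gamma_{n-k}(t,c)\le\mathbb E\Gamma_j(t-W_{n-k-j},c)$, with an independent walk. The second integral in (13) is at most $c$. In the first, substitute $t'=t-W_{n-k-j}+s$. The integrand is at most $p_j(t')$, and it vanishes unless the walk lies in an interval of length $\ln_+(p_j(t')/c)$. So (16) gives
$$\sup_t\mathbb E\Gamma_{n-k}(t,c)\le c+\frac C{\sqrt n}\,\mathbb E\int p_j\,(1+\ln_+(p_j/c))\le\frac C{\sqrt n}.$$

Now apply (15) over the top $k$ levels. Given these levels, its right side has mean at most $C/\sqrt n$ and variance at most $4m^{-k}$. Hence $\mathbb E\Gamma_n(t,c)^2\le C/n$. The claim follows from (14) with $s=1$. ∎

*Proof of Theorem 1.* Fix $\delta\in(0,\frac12)$. In this proof $C$ does not depend on $\delta$. Let
$$j=\lfloor(1-\delta^2)n\rfloor,\qquad K=\delta^{-1/2},\qquad c=c(t)=\gamma_n(t)+\delta n^{-1/2}.$$
In (13), use $(p-ce^s)_+\le p^2e^{-s}/c$ for $s>K$. Lemma 7 then gives, for every $t'$,
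$$\mathbb E\Gamma_j(t',c)\le\int_{-K}^K\mathbb E|p_j(t'+s)-c|\,ds+\frac{Ce^{-K}}{\delta\sqrt n}.$$
For large $n$ and every $t''$,
$$|p_j(t'')-c(t)|\le|p_j(t'')-\gamma_j(t'')|+\frac{C|t''-t|}n+\frac{C\delta}{\sqrt n}.$$

Average these bounds over the walk $W_{n-k-j}$, using (15). For the term $|p_j-\gamma_j|$ use (16), and for the next term use $\mathbb E|W_{n-k-j}|\le C\delta\sqrt n$. Uniformly over $t$ and $|t'-t|\le k\ln m$, we obtain
$$\sqrt n\;\mathbb E\Gamma_{n-k}(t',c(t))\le\frac{CK}\delta\,\mathbb E\|p_j-\gamma_j\|_1+CK\delta+\frac{Ce^{-K}}\delta+o(1).$$
By Proposition 3, the right side is at most $C\sqrt\delta$ for large $n$.

Apply (15) over the top $k$ levels, where $|W(w)|\le k\ln m$. Chebyshev's inequality, conditionally on these levels, gives
$$\mathbb P\left(\Gamma_n(t,c(t))>(C+1)\sqrt{\delta/n}\right)\le4nm^{-k}/\delta.$$
Take a union bound over the points of $\delta^{1/4}\mathbb Z$ with $|t|\le n\ln m+2$. Since $m^{-k}$ decays faster than any power of $n$, the resulting probabilities are summable in $n$. So almost surely, for large $n$, we have $\Gamma_n(t,c(t))\le C\sqrt{\delta/n}$ at all these grid points.

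Every $t$ with $|t|\le n\ln m$ has a grid point on each side at distance between $\delta^{1/4}$ and $2\delta^{1/4}$. Applying (14) at these two points gives
$$|p_n(t)-\gamma_n(t)|\le C\delta^{1/4}n^{-1/2}.$$
Let $\delta\to0$ along a sequence. Since $p_n(\ln i-\kappa n)=i\lambda_i/N$, this proves the theorem. ∎

**Remark 1.** Theorem 1 gives asymptotic equivalents for $\lambda_i$ when $\ln i=\kappa n+O(\sqrt n)$. Summing over these rows shows that, almost surely, all but $o(N)$ cells lie in rows of length $N^{1-\kappa/\ln m+o(1)}$. For the first row, the theorem gives only an upper bound.

## 4 Comparing Sylow subgroups

For prime $p$, each cyclic group $G\subset S_p$ of order $p$ gives a $p$-Sylow subgroup $G\wr\cdots\wr G$ of $S_{p^n}$. These subgroups are conjugate, so they have the same cycle statistics. Their diagrams can differ, as the table in Section 2.2 shows for $p=5$.

Peca-Medlin and Zhong [17] conjectured that $B_n^{(p)}$ has the largest expected LIS among them. By Remark 1, the next theorem shows that its typical rows are longer, by a power of $N$, than those for any other transitive $G$.

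**Theorem 2.** *Suppose $\mathbb P(\tau(i)=j)=1/m$ for all $i,j$, as holds when $\rho$ is uniform on a transitive subgroup of $S_m$. Then*
$$\kappa\ge\frac2{m^2}\sum_{j=1}^{m-1}j\ln\frac mj,$$
*with equality if and only if $\rho=\operatorname{Unif}(C_m)$.*

*Proof.* An increasing subsequence through $i$ has length at most
$$l_i=\min(i,\tau(i))+m-\max(i,\tau(i))=m-|\tau(i)-i|.$$
Therefore $b=(1/l_i)_i$ belongs to $Q(\tau)$. By Lemma 1,
$$H(\tau)=\frac1m\sum_i\ln(mb_i^*)\ge\frac1m\sum_i\ln\frac m{l_i},$$
with equality exactly when $b=b^*$. For $1\le j<m$, there are $2j$ pairs $(i,i')$ with $m-|i-i'|=j$. Taking expectations gives the bound. For cyclic shifts $(l_i/m)_i\in P(\tau)$, so $b=b^*$ and equality holds.

Conversely, suppose $b=b^*$. Write $a^*$ as an average of indicators of increasing subsequences. Since $a^*\cdot b=1$, each subsequence used has $b$-weight 1, so its length equals $l_i$ for each of its members. As $a^*>0$, every $i$ lies in an increasing subsequence of length $l_i$. This has two consequences.

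- If $\tau(i)\ge i$, then $\tau(1)<\cdots<\tau(i)$, and the values $\tau(i),\tau(i)+1,\dots,m$ occur in this order.
- If $\tau(i)<i$, then $\tau(i)<\cdots<\tau(m)$.

Apply the first statement to $i=1$ and to $i=\tau^{-1}(m)$. It shows that $\tau$ begins with $\tau(1),\tau(1)+1,\dots,m$. The next position, if there is one, follows a descent, so it falls under the second statement. Hence the remaining entries increase, and $\tau$ is a cyclic shift.

So equality forces $\rho$ to be supported on $C_m$, and the assumption on the marginals makes it uniform. ∎

**Remark 2.** We have not obtained a rate in Theorem 1, nor classified the inadmissible laws. The proof uses admissibility only to know that $v>0$ and, in the lattice case, that $0<\theta^\pm<1$. It would be interesting to decide whether a staircase always survives when the latter condition fails.
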